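\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Only one way to pick the last one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In W\"astlund's last-arrival game, an adversary decides how many items will arrive at independent uniform times in $[0,1]$, and a selector tries to stop at the last of them. An equilibrium is known to exist, and the value $\theta$ has been estimated numerically. We prove that the equilibrium is unique, and that $1/\theta$ is the maximum of an explicit functional of probability generating functions. The selector's thresholds $a_n$ are strictly increasing, and $n(1-a_n)$ tends to the larger root $x$ of $xe^{-x}=\theta$. The adversary chooses $n$ items with probability asymptotic to a constant times $n^\gamma x^{-n}$, where $\gamma=x^2/(2x-2)-1$. We also find the exact rate at which the value of the game with at most $N$ items approaches $\theta$, and show that $\theta$ can be computed in time polynomial in the number of digits of precision.
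\end{abstract}

\section{Introduction}

The \emph{last-arrival game} has two players. The \emph{devil} secretly picks an integer $n\geq1$, after which $n$ items arrive at independent uniform times in $[0,1]$. The \emph{selector} may accept one item at the moment of its arrival, and wins if it turns out to be the last. Writing $S_n$ for the winning probability of a strategy against $n$ items, we let $\theta$ be the supremum of $\inf_n S_n$ over all strategies.

J.~W\"astlund \cite{W} introduced the game and proved that both players have optimal strategies. The selector can play optimally by accepting the $n$th item if it comes after a certain threshold $a_n$, and numerically $\theta\approx0.352917000207196$. The devil's strategy is obtained in \cite{W} from a compactness argument that does not identify it. Uniqueness is not addressed there, and the finer behavior of the thresholds is described on the basis of computation. The later work that we know of concerns different models. F.~T.~Bruss and M.~Yor \cite{BY} replace the devil by a hypothesis of proportional increments, and A.~Gnedin and Z.~Derbazi \cite{GD} study last-success problems with a prescribed prior on $n$. In the related best-choice problem with random arrivals, the minimax strategy is not unique \cite{G}.

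We show that the last-arrival game has exactly one equilibrium, and we describe it (Theorem~\ref{T:main}). The value satisfies
\begin{equation}\label{formula}
\frac1\theta=\max_f\ \sum_{n=1}^\infty\frac1{n!}\,\inf_{0<s<1}\frac{f^{(n-1)}(s)}{s},
\end{equation}
where $f$ ranges over the generating functions of probability distributions on $\{0,1,2,\dots\}$. At the maximum, the terms of the sum are proportional to the probabilities $p_n$ used by the devil. The thresholds are strictly increasing and obey an explicit recurrence. If $x$ is the larger root of $xe^{-x}=\theta$ and
\begin{equation}\label{constants}
\kappa=\frac{x^3}{2(x-1)},\qquad \gamma=\frac{\kappa}{x}-1,
\end{equation}
then for some constant $A>0$,
\begin{equation}\label{asymptotics}
n(1-a_n)=x-\frac\kappa n+O(n^{-2}),\qquad p_n=An^\gamma x^{-n}\bigl(1+O(n^{-1})\bigr).
\end{equation}
W\"astlund's estimate of $\theta$ gives $x\approx1.3165$, $\kappa\approx3.605$ and $\gamma\approx1.738$. We compute no further digits of $\theta$, and none of our proofs depends on numerical work.

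Section~\ref{S:basic} proves one inequality in \eqref{formula}, and Section~\ref{S:unique} determines the equilibrium. In Section~\ref{S:approx} we show that limiting the devil to $N$ items raises the value by $(K+o(1))p_N$ for an explicitly described constant $K>0$, and that $\theta$ is computable in polynomial time. Section~\ref{S:poset} gives an application to the question about partial orders from which the game arose.

\section{Basic observations}\label{S:basic}

A general, possibly randomized, strategy for the selector is given by measurable functions $\phi_k(t_1,\dots,t_k)\in[0,1]$. Here $\phi_k$ is the probability of accepting the $k$th item, given the first $k$ arrival times and given that nothing was accepted earlier. Put
\[
g_k(t)=\int\phi_k\prod_{i<k}(1-\phi_i),\qquad h_k(t)=\int\prod_{i\leq k}(1-\phi_i),
\]
where $t_k=t$ and we integrate over $0<t_1<\dots<t_{k-1}<t$. Let $r_0=1$ and $r_k(t)=\int_0^th_k$. Then
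\[
g_k+h_k=r_{k-1},\qquad r_k(t)\leq t^k/k!.
\]
If there are $n\geq k$ items, the $k$th is accepted with probability
\begin{equation}\label{accept}
\frac{n!}{(n-k)!}\int_0^1g_k(t)(1-t)^{n-k}\,dt.
\end{equation}
In particular $S_n=n!\int_0^1g_n$. The probability that all $n$ items are rejected is $Q_n=n!\,r_n(1)$.

For the \emph{threshold strategy} $a_1,a_2,\dots$, the function $g_k$ equals $r_{k-1}$ on $(a_k,1]$ and vanishes elsewhere. We always write
\[
b_k=1-a_k,\qquad u_k=kb_k.
\]
If $a_1\leq\dots\leq a_n$, then $r_{n-1}$ is constant on $[a_n,1]$, so that $S_n=u_nQ_{n-1}$.

For example, take $b_k=1/(3k)$. To accept the $k$th of $n$ items we need $i=n-k+1$ arrivals after $a_k$, and this has probability at most $\binom{k+i-1}{i}(3k)^{-i}\leq3^{-i}$. Hence $Q_n\geq1/2$ for all $n$, and $\theta\geq1/6$.

In the other direction, every power series $f$ with nonnegative coefficients and $f(1)<\infty$ imposes a constraint on the selector. For $n\geq1$ define
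\[
\pi_n=\inf_{0<s<1}\frac{f^{(n-1)}(s)}s,\qquad m_n(f)=\frac{\pi_n}{n!},\qquad
v_{n-1}(s)=\int_0^s\max\bigl(\pi_n,f^{(n)}(y)\bigr)\,dy.
\]
The proof below is a verification argument of the usual kind in optimal stopping, with $v_n(s)$ bounding the worth of having rejected $n$ items when time $s$ remains.

\begin{Prop}\label{P:dual}
Every strategy satisfies $\sum_{n\geq1}m_n(f)S_n\leq f(1)$.
\end{Prop}

\begin{proof}
Let $s<1$. Since $f^{(n)}$ is nondecreasing, there is a $c\in[0,s]$ such that the integrand defining $v_{n-1}(s)$ is $\pi_n$ on $(0,c)$ and $f^{(n)}$ on $(c,s)$. Thus
\[
v_{n-1}(s)=\pi_nc+f^{(n-1)}(s)-f^{(n-1)}(c)\leq f^{(n-1)}(s).
\]
It follows that $v_0(1)\leq f(1)$ and that $v_{n-1}'\geq\max(\pi_n,v_n)$.

Put $W_0=v_0(1)$ and $W_n=\int_0^1h_n(t)v_n(1-t)\,dt$. By Fubini's theorem,
\[
W_{n-1}=\int_0^1r_{n-1}(t)v_{n-1}'(1-t)\,dt=m_n(f)S_n+W_n+L_n,
\]
where
\[
L_n=\int_0^1g_n(t)\,(v_{n-1}'-\pi_n)(1-t)\,dt+\int_0^1h_n(t)\,(v_{n-1}'-v_n)(1-t)\,dt\geq0.
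\]
Consequently, for every $k$,
\begin{equation}\label{balance}
v_0(1)=\sum_{n\leq k}\bigl(m_n(f)S_n+L_n\bigr)+W_k.
\end{equation}
All terms are nonnegative, and we let $k\to\infty$.
\end{proof}

As a first use, we recover Proposition~3.6 of \cite{W}.

\begin{Cor}
$\theta<1/e$.
\end{Cor}

\begin{proof}
Take $f(s)=(1-q)/(1-qs)$ with $0<q<1$. Since $qs(1-qs)^n\leq n^n/(n+1)^{n+1}$ and $\log(1+1/n)\geq2/(2n+1)$,
\[
m_n(f)\geq(1-q)q^n\Bigl(1+\frac1n\Bigr)^{n+1}\geq e(1-q)q^n\Bigl(1+\frac1{3n}\Bigr).
\]
So $1/\theta\geq e\bigl(q-\frac{1-q}3\log(1-q)\bigr)$, which exceeds $e$ when $1-q<e^{-3}$.
\end{proof}

The equation $xe^{-x}=\theta$ therefore has two roots, which we denote by $x_0<1<x$. Below, $C$ and $c$ are positive constants that may change from line to line.

\section{Uniqueness of optimal strategies}\label{S:unique}

A strategy for the selector is \emph{optimal} if $S_n\geq\theta$ for all $n$. A probability distribution $(p_n)_{n\geq1}$ is \emph{optimal} for the devil if $\sum p_nS_n\leq\theta$ for every strategy of the selector.

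\subsection{Canonical thresholds}

Following \cite[Section~3.4]{W}, we define the \emph{canonical thresholds at level} $\tau>0$ one at a time, by solving
\[
S_k=k!\int_{a_k}^1r_{k-1}=\tau
\]
for $a_k\in[0,1)$ as long as this is possible. A threshold equal to $0$ ends the sequence. If $a_1,\dots,a_{k-1}$ are positive, then $r_{k-1}>0$ on $(0,1]$, so there is at most one solution. By induction, if $a_1,\dots,a_k$ exist and are positive, then they also exist at all nearby levels and depend continuously on the level.

The next lemma is W\"astlund's observation that these thresholds are the best way of reaching a given level, stated so as to cover arbitrary strategies.

\begin{Lemma}\label{L:dominate}
Suppose that some strategy, whose quantities we mark by a tilde, has $\tilde S_k\geq\tau$ for all $k\leq N$. Then the canonical thresholds $a_1,\dots,a_N$ at level $\tau$ exist, and $\tilde r_k\leq r_k$ for $k\leq N$.
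\end{Lemma}

\begin{proof}
Assume that $\tilde r_{k-1}\leq r_{k-1}$. Then $k!\int_0^1r_{k-1}\geq\tilde S_k\geq\tau$, so $a_k$ exists. For $t\leq a_k$ we have $\tilde r_k(t)\leq\int_0^t\tilde r_{k-1}\leq r_k(t)$. For $t>a_k$,
\[
\tilde r_k(t)\leq\tilde r_k(1)=\int_0^1\tilde r_{k-1}-\frac{\tilde S_k}{k!}\leq\int_0^1r_{k-1}-\frac\tau{k!}=r_k(t).\qedhere
\]
\end{proof}

Let $\theta_N=\sup\min_{n\leq N}S_n$ be the value of the \emph{$N$-restricted game}. By the lemma, the suprema defining $\theta$ and $\theta_N$ may be taken over threshold strategies. They are attained, since each $S_n$ is continuous on the compact space $[0,1]^{\mathbb N}$ of thresholds. Hence the canonical sequence is infinite if and only if $\tau\leq\theta$, and has at least $N$ terms if and only if $\tau\leq\theta_N$. At level $\theta_N$ we have $a_N=0$, as otherwise the level could be raised.

\subsection{Monotonicity}

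It was noticed experimentally in \cite[Section~4.2]{W} that the computed bounds on the thresholds never recover once they begin to fall. We prove this for the canonical thresholds.

For a threshold strategy, $r_k(t)$ is the volume of the convex set
\[
K_t=\{0\leq t_1\leq\dots\leq t_k\leq t:\ t_i\leq a_i\text{ for all }i\},
\]
and $\alpha K_s+(1-\alpha)K_t\subseteq K_{\alpha s+(1-\alpha)t}$ for $0\leq\alpha\leq1$. The Brunn--Minkowski inequality \cite{Ga} says that the $k$th root of the volume is concave under Minkowski combinations of nonempty compact convex sets in $\mathbb R^k$. Therefore
\begin{equation}\label{BM}
r_k^{1/k}\text{ is concave on }[0,1].
\end{equation}

\begin{Lemma}\label{L:spiral}
The canonical thresholds at any level $\tau$ have the following properties.
\begin{enumerate}
\item[(a)] If $a_1<\dots<a_k$ and $a_k>k/(k+1)$, then $a_{k+1}$ exists and $a_{k+1}>a_k$.
\item[(b)] If $a_{m+1}\leq a_m$ for some $m$, then the sequence is strictly decreasing from $a_{m+1}$ on, and it is finite.
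\end{enumerate}
In particular, the canonical thresholds at level $\theta$ are strictly increasing.
\end{Lemma}

\begin{proof}
When $a_k>0$, put $H_k(t)=kr_k(t)/r_{k-1}(t)$ for $0<t\leq a_k$. On this interval $r_k'=r_{k-1}$, so $H_k$ is the quotient of $r_k^{1/k}$ by its derivative. By \eqref{BM}, $H_k$ is nondecreasing and $H_k(t)\geq t$. For $t<\min(a_k,a_{k+1})$, the first two derivatives of $r_{k+1}$ are $r_k$ and $r_{k-1}$, and the concavity of $r_{k+1}^{1/(k+1)}$ reads $(k+1)r_{k+1}r_{k-1}\leq kr_k^2$. Thus $H_{k+1}\leq H_k$ wherever both are defined.

The choice $a_{k+1}=a_k$ would make $S_{k+1}$ equal to
\[
J_k=(k+1)!\,b_kr_k(a_k)=\frac{k+1}kH_k(a_k)\cdot k!\,b_kr_{k-1}(a_k).
\]
If $J_k>\tau$, then $a_{k+1}$ exists and exceeds $a_k$. If $J_k<\tau$, then $a_{k+1}$ is smaller than $a_k$ or does not exist. Since $r_{k-1}$ is nondecreasing,
\begin{equation}\label{Jk}
J_k\leq\frac{k+1}kH_k(a_k)\,\tau,\qquad\text{with equality if }a_1<\dots<a_k.
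\end{equation}
Together with $H_k(a_k)\geq a_k$, this proves (a).

For (b), take $m$ minimal. Then $J_m\leq\tau$, and the case of equality in \eqref{Jk} gives $H_m(a_m)\leq m/(m+1)$. Suppose that $j>m$ and $a_m\geq\dots\geq a_j>0$. Then
\[
H_j(a_j)\leq H_{j-1}(a_j)\leq H_{j-1}(a_{j-1})\leq\dots\leq H_m(a_m)<\frac j{j+1}.
\]
Hence $J_j<\tau$, and the decrease continues by induction. Finally, every $n>m$ for which $a_n$ exists satisfies $\tau\leq n!\,r_{n-1}(a_{n-1})\leq na_m^{n-1}$, and this bounds $n$.
\end{proof}

\subsection{A recurrence}

Monotonicity allows us to use a classical decomposition by the first order statistic to cross a boundary. It is known as Bolshev's recursion, and also as the linear recursion for Gon\v carov polynomials \cite{KY}.

\begin{Lemma}\label{L:recurrence}
If the canonical thresholds at level $\tau$ satisfy $a_1\leq\dots\leq a_n$, then
\begin{equation}\label{recb}
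\sum_{j=1}^n\binom njb_j^{\,n-j-1}=\frac n\tau.
\end{equation}
\end{Lemma}

\begin{proof}
Let there be $n-1$ items. For $j<n$, the function $g_j$ has the constant value $\tau/(j!\,b_j)$ on $(a_j,1]$. By \eqref{accept}, the $j$th item is accepted with probability $\frac\tau n\binom njb_j^{n-j-1}$. Nothing is accepted with probability $Q_{n-1}=\tau/(nb_n)$. These probabilities add up to $1$.
\end{proof}

In terms of the $u_k$, equation \eqref{recb} becomes
\begin{equation}\label{recu}
\sum_{i=0}^{n-1}c_{n,i}\,u_{n-i}^{\,i-1}=\frac1\tau,\qquad
c_{n,i}=\frac1{i!}\prod_{l=1}^{i-1}\Bigl(1+\frac l{n-i}\Bigr).
\end{equation}
The term $i=0$ is $1/u_n$. Notice that $c_{n,i}\geq1/i!$, and that $c_{n,i}\to1/i!$ as $n\to\infty$.

We say that a value of $u_k$ is \emph{tame} if $1/7<u_k<\min(13,2k/5)$. At level $\theta$ all $u_k$ are tame: the terms $i=0$ and $i=2$ of \eqref{recu} show that $1/6\leq\theta\leq u_k\leq2/\theta\leq12$, and moreover $b_k\leq b_1=\theta<1/e$. For tame $u_k$, the negative binomial series gives
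\begin{equation}\label{tame}
\binom{k+i}ib_k^i\leq2^{-i}(1-2b_k)^{-k-1}\leq C2^{-i}.
\end{equation}
For $i\geq1$, the $i$th term of \eqref{recu} equals $\frac1i\binom{n-1}{i-1}b_{n-i}^{i-1}$. Hence, for tame arguments, the $i$th term and its derivative with respect to $u_{n-i}$ are $O(2^{-i})$, uniformly in $n$.

\subsection{The thresholds for large $n$}

From now on, $a_k$, $b_k$ and $u_k$ refer to the canonical thresholds at level $\theta$. The next proof builds on the heuristic in \cite[Section~4.5]{W} that the selector is out of danger once $u_n$ has dropped below $1$ at a large $n$.

\begin{Lemma}\label{L:limit}
$u_n\to x$.
\end{Lemma}

\begin{proof}
Suppose not. By a diagonal argument there are $n_l\to\infty$ such that $u_{n_l+k}\to w_k$ for every $k\in\mathbb Z$, with $w_0\neq x$. Since $u_{n+1}/u_n<1+1/n$, the sequence $(w_k)$ is nonincreasing. Dominated convergence in \eqref{recu} gives $\sum_{i\geq0}w_{k-i}^{i-1}/i!=1/\theta$. The limits of $w_k$ as $k\to\pm\infty$ therefore solve $e^w/w=1/\theta$. As $w_0\neq x$, the limit at $+\infty$ is $x_0$.

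Fix $y\in(x_0,1)$ and $\eta>0$ with $e^y/y+\eta<1/\theta$. By \eqref{tame} there are $I$ and $M_0$ with the following property. If $n>M_0$, the numbers $\tilde u_1,\dots,\tilde u_{n-1}$ are tame, and the last $I$ of them are less than $y$, then
\begin{equation}\label{trap}
\sum_{i=1}^{n-1}c_{n,i}\,\tilde u_{n-i}^{\,i-1}\leq\frac{e^y-1}y+\eta.
\end{equation}
We also require that $M_0\geq I$ and $y<M_0/(M_0+1)$.

Call a level \emph{safe at $n$} if its canonical thresholds $\tilde a_1,\dots,\tilde a_n$ exist and are strictly increasing, the numbers $\tilde u_1,\dots,\tilde u_n$ are tame, and the last $I$ of them are less than $y$. By the first paragraph, $\theta$ is safe at some $M\geq M_0$. By continuity, so is some $\tau>\theta$ with $1/\tau>e^y/y+\eta$.

Suppose that $\tau$ is safe at $n-1\geq M$. Then $\tilde b_{n-1}<y/(n-1)<1/n$, so by Lemma~\ref{L:spiral}(a), $\tilde a_n$ exists and exceeds $\tilde a_{n-1}$. Now \eqref{recu} and \eqref{trap} give
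\[
\frac1\tau\geq\frac1{\tilde u_n}\geq\frac1\tau-\frac{e^y-1}y-\eta>\frac1y.
\]
Thus $\tau$ is safe at $n$. The canonical sequence at level $\tau>\theta$ is therefore infinite, which is impossible.
\end{proof}

\begin{Prop}\label{P:expansion}
$u_n=x-\kappa/n+O(n^{-2})$.
\end{Prop}

\begin{proof}
Let $\hat u_n$ be a tame sequence that equals $x-\kappa/n$ for large $n$. For $n$ large and $i\leq\sqrt n$,
\[
c_{n,i}\,\hat u_{n-i}^{\,i-1}=\frac{x^{i-1}}{i!}\left(1+\frac1n\binom i2-\frac{(i-1)\kappa}{nx}+O\Bigl(\frac{(i+1)^4}{n^2}\Bigr)\right),
\]
while the terms with $i>\sqrt n$ add up to $O(2^{-\sqrt n})$. After summation over $i$, the coefficient of $1/n$ is $xe^x/2-\kappa(x-1)e^x/x^2=0$. So $\hat u$ satisfies \eqref{recu} at level $\theta$ up to an error $O(n^{-2})$.

Put $d_n=u_n-\hat u_n$ for $n\geq1$, and $d_n=0$ for $n\leq0$. The mean value theorem and Lemma~\ref{L:limit} give
\[
\sum_{i\geq0}\ell_{n,i}d_{n-i}=O(n^{-2}),\qquad|\ell_{n,i}|\leq C2^{-i},\qquad\lim_{n\to\infty}\ell_{n,i}=\ell_i:=\frac{(i-1)x^{i-2}}{i!}.
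\]
The function $\sum\ell_iz^i=x^{-2}(xz-1)e^{xz}$ has no zero in $|z|>1/x$. Its reciprocal has there a Laurent series $\sum_{j\in\mathbb Z}\omega_jz^j$, and $B=\sum(1+|j|)^2|\omega_j|$ is finite since $x>1$. As $d$ is bounded, we have $d=\omega*E$, where $E=\ell*d$ and $*$ denotes convolution on $\mathbb Z$.

For $R\geq1$, let $\mu_n=\min(\max(n,1),R)^2$ and $D=\sup\mu_n|d_n|<\infty$. From $\mu_n\leq(1+|n-m|)^2\mu_m$ we get $D\leq B\sup\mu_n|E_n|$ and, for $n\geq1$,
\[
\mu_n|E_n|\leq C+D\sum_{i\geq0}(1+i)^2|\ell_i-\ell_{n,i}|.
\]
The last sum is at most $1/(2B)$ for all $n$ beyond some $n_1\geq1$. For $n\leq n_1$ we use instead $\mu_n|E_n|\leq n_1^2\sup|E|$. Hence $D\leq C+D/2$ with $C$ independent of $R$. Letting $R\to\infty$ gives $d_n=O(n^{-2})$.
\end{proof}

The plateau near $1.29$ reported in \cite[Section~4.5]{W} agrees with this expansion, since $x-\kappa/130\approx1.289$.

\subsection{A strategy for the devil}

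To make Proposition~\ref{P:dual} sharp, we look for an $f$ such that the infimum defining $\pi_n$ is attained at $b_n$ for every $n$.

\begin{Lemma}\label{L:f}
There is a power series $f(s)=\sum_{k\geq0}f_ks^k$ with positive coefficients, convergent for $|s|<x$, such that for all $n\geq1$,
\begin{gather}
\pi_n=f^{(n-1)}(b_n)/b_n=f^{(n)}(b_n),\label{tangent}\\
f^{(n+j)}(s)\leq Cn^j\pi_n\quad\text{for }j=1,2\text{ and }0\leq s\leq\min(2/5,13/n),\label{derivative}\\
\beta_n:=b_n\pi_{n+1}/\pi_n=1+O(n^{-2}).\label{beta}
\end{gather}
The numbers $p_n=m_n(f)$ add up to $1$ and satisfy \eqref{asymptotics}.
\end{Lemma}

\begin{proof}
In terms of coefficients, the second equality in \eqref{tangent} for $n=k+1$ is
\begin{equation}\label{adjoint}
f_k=\sum_{i\geq2}(i-1)\binom{k+i}ib_{k+1}^{\,i}f_{k+i}.
\end{equation}
For $N\geq2$, put $f_N=1$ and $f_k=0$ for $k>N$, define $f_{N-1},\dots,f_0$ by \eqref{adjoint}, and rescale so that $f_0+f_1=1$. The term $i=2$ shows that
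\begin{equation}\label{growth}
f_{k+2}\leq2u_{k+1}^{-2}f_k\qquad\text{for all }k.
\end{equation}
Since $u_k\geq1$ for large $k$, we have $f_k\leq C2^{k/2}$ uniformly in $N$. Let $N\to\infty$ along a subsequence for which all coefficients converge. As $\sqrt2\,b_{k+1}<1$, dominated convergence shows that the limit satisfies \eqref{adjoint} for every $k$. The limit is not zero, and by \eqref{adjoint} it cannot have a last nonzero coefficient. Another application of \eqref{adjoint} shows that all its coefficients are positive.

So far we know that $f$ converges for $|s|<1/\sqrt2$, and for the moment we let \eqref{tangent} define $\pi_n$. For large $n$, put $F=\max(f_n,f_{n+1})$. By \eqref{growth}, $f_{n+i}\leq2^{i/2}F$, whence
\[
f^{(n+j)}(s)\leq2F\,(n+j)!\,(1-\sqrt2s)^{-n-j-1}\qquad(j=1,2).
\]
On the other hand, $\pi_n\geq n!\,(f_n+(n+1)b_nf_{n+1})\geq n!\,F$. This proves \eqref{derivative} for large $n$, and we enlarge $C$ to cover the remaining $n$.

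By \eqref{tangent}, the tangent to $f^{(n)}$ at $b_{n+1}$ is the line $s\mapsto\pi_{n+1}s$. Taylor's formula gives
\[
0\leq\pi_n-b_n\pi_{n+1}\leq\tfrac12(b_n-b_{n+1})^2f^{(n+2)}(b_n).
\]
Proposition~\ref{P:expansion} shows that $b_n-b_{n+1}=O(n^{-2})$, so \eqref{beta} follows from \eqref{derivative}. With $p_n=\pi_n/n!$ we obtain
\[
\frac{p_{n+1}}{p_n}=\frac{\beta_n}{(1+1/n)u_n}=\frac1x\Bigl(1+\frac\gamma n+O(n^{-2})\Bigr),
\]
which yields the formula for $p_n$ in \eqref{asymptotics}. We rescale $f$ so that $\sum p_n=1$. Since $f_n\leq p_n$, the series converges for $|s|<x$. Finally, the convex function $f^{(n-1)}$ lies above its tangent $s\mapsto\pi_ns$ on $[0,1]$. Hence $\pi_n$ agrees with the definition in Section~\ref{S:basic}.
\end{proof}

For the rest of the paper, $f$, $\pi_n$, $p_n$ and $v_n$ are those that come from this lemma.

\subsection{The equilibrium}

\begin{Thm}\label{T:main}
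The last-arrival game has a unique equilibrium. More precisely:
\begin{enumerate}
\item[(a)] The value satisfies \eqref{formula}, and the maximum there is attained.
\item[(b)] For every number of items, every optimal strategy for the selector almost surely acts as the threshold strategy $(a_n)$. These thresholds are strictly increasing, and are determined by \eqref{recb} with $\tau=\theta$.
\item[(c)] The only optimal strategy for the devil is $(p_n)$. Every maximizer $\tilde f$ in \eqref{formula} has $\theta\,m_n(\tilde f)=p_n$ for all $n$.
\item[(d)] The two strategies satisfy \eqref{asymptotics}, with the constants \eqref{constants}.
\end{enumerate}
\end{Thm}

\begin{proof}
Part (d) and the second sentence of (b) have already been proved.

(a) By \eqref{tangent}, $v_{n-1}(s)$ equals $\pi_ns$ for $s\leq b_n$ and $f^{(n-1)}(s)$ for $s\geq b_n$. Because $b_{n+1}<b_n$, the strictly increasing function $v_n$ agrees with $f^{(n)}$ on $[b_n,1]$, and $v_n(b_n)=\pi_n$. It follows that $v_{n-1}'=\max(\pi_n,v_n)$. For an arbitrary strategy we therefore have
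\begin{equation}\label{loss}
L_n=\int_0^{a_n}g_n(t)\bigl(v_n(1-t)-\pi_n\bigr)dt+\int_{a_n}^1h_n(t)\bigl(\pi_n-v_n(1-t)\bigr)dt,
\end{equation}
and both differences are positive for $t\neq a_n$. Moreover,
\[
W_n\leq\int_0^1\frac{t^{n-1}}{(n-1)!}f^{(n)}(1-t)\,dt=\sum_{k\geq n}f_k\to0.
\]
Thus \eqref{balance} gives $f(1)=\sum p_nS_n+\sum L_n$. The threshold strategy $(a_n)$ has $S_n=\theta$ and $L_n=0$ for all $n$. Hence $f(1)=\theta$, and every strategy satisfies
\begin{equation}\label{identity}
\sum_np_nS_n=\theta-\sum_nL_n.
\end{equation}
In particular $(p_n)$ is optimal. The probability generating function $f/\theta$ gives the sum in \eqref{formula} the value $1/\theta$, and by Proposition~\ref{P:dual} none gives more.

(b) For an optimal strategy, \eqref{identity} forces $L_n=0$ for all $n$. By \eqref{loss}, $g_n=0$ almost everywhere before $a_n$, and $h_n=0$ almost everywhere after $a_n$. So the probability of ever departing from the threshold rule is zero.

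(c) Let $(\tilde p_n)$ be optimal, and put $z_n=\tilde p_n/p_n$. The threshold strategy $(a_n)$ is a best response to $(\tilde p_n)$, and we perturb it in two ways.

First, suppose that whenever it would accept the $k$th item in $(a_k,a_k+\delta)$, we accept the next item instead. Only $S_k$ and $S_{k+1}$ are affected, and the payoff changes by
\[
\int_{a_k}^{a_k+\delta}r_{k-1}(t)\bigl((1-t)z_{k+1}\pi_{k+1}-z_k\pi_k\bigr)\,dt.
\]
This cannot be positive, and letting $\delta\to0$ we get $z_k\geq\beta_kz_{k+1}$. So $z_k\prod_{j<k}\beta_j$ is nonincreasing. By \eqref{beta} the product has a positive limit, and therefore $z_k$ has a finite limit.

Second, we vary a single threshold $a_k$ slightly. Each $S_n$ is a polynomial in the thresholds as long as they are increasing. Its derivative $D_{k,n}$ with respect to $a_k$ is zero for $n<k$, negative for $n=k$, and nonnegative for $n>k$. In absolute value it is at most the density of the $k$th arrival time at $a_k$, which is
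\[
\frac k{a_k}\binom nka_k^k(1-a_k)^{n-k}\leq\frac k{a_k}.
\]
We may thus differentiate the payoff term by term, and find that
\[
z_kp_k|D_{k,k}|=\sum_{n>k}z_np_nD_{k,n}.
\]
Since $(p_n)$ is optimal too, the same equation holds with every $z_n$ replaced by $1$. Hence $z_k$ is a weighted average of $z_{k+1},z_{k+2},\dots$. It follows that $\sup_{n\geq k}z_n$ and $\inf_{n\geq k}z_n$ do not depend on $k$, so both equal $\lim z_n$. Thus $z_n$ is constant, and $\tilde p=p$.

If $\tilde f$ is a maximizer in \eqref{formula}, then the numbers $\theta\,m_n(\tilde f)$ form a probability distribution. It is optimal by Proposition~\ref{P:dual}, and so it equals $(p_n)$.
\end{proof}

\section{Approximating $\theta$}\label{S:approx}

\subsection{The restricted games}

In \cite{W} the value is obtained as $\lim\theta_N$, without a rate of convergence. To state the rate, let $\psi(q)=q(1-\log q)$, with $\psi(0)=0$. This function maps $[0,e^{-x}]$ increasingly onto $[0,e^{-x}+\theta]$, so we can define $q_j\in[0,e^{-x})$ by
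\[
q_0=0,\qquad\psi(q_{j+1})=q_j+\theta.
\]
By the mean value theorem, $e^{-x}-q_j=\xi_j(e^{-x}-q_{j+1})$ with $x\leq\xi_j\leq-\log q_{j+1}$. Hence $e^{-x}-q_j=O(x^{-j})$, and in turn $\xi_j=x+O(x^{-j})$. Consequently
\[
K=\lim_{j\to\infty}x^j(e^{-x}-q_j)
\]
exists and is positive. This is an instance of Koenigs' linearization at a fixed point.

\begin{Thm}\label{T:restricted}
As $N\to\infty$, we have $\theta_N-\theta\sim Kp_N\sim KAN^\gamma x^{-N}$.
\end{Thm}

\begin{proof}
We compare the canonical strategy at level $\theta$ with the one at level $\theta_N$, marking the latter by tildes. Put $\epsilon=\theta_N-\theta$, $T_k=\sum_{n>k}p_n$ and $\delta_k=\tilde u_k-u_k$. Lemma~\ref{L:dominate} gives $\tilde r_k\leq r_k$, and hence $\tilde a_k\leq a_k$, for $k\leq N$. By \eqref{asymptotics}, $T_k=O(p_k)$, and $p_n/p_k\leq C\lambda^{k-n}$ for some $\lambda>1$ and all $k\leq n$.

\emph{The strategies are close until shortly before $N$.}
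Let $\Delta_k=W_k-\tilde W_k$. By \eqref{balance}, $W_k=\theta T_k$ and
\begin{equation}\label{Delta1}
\Delta_k=\epsilon(1-T_k)+\sum_{n\leq k}\tilde L_n\qquad(k\leq N).
\end{equation}
Since $\tilde a_N=0$, we have $\tilde W_N=0$. Thus $\Delta_k\leq\Delta_N=\theta T_N=O(p_N)$, and in particular $\epsilon=O(p_N)$. Directly from the definition,
\begin{equation}\label{Delta2}
\Delta_k=\int_{\tilde a_k}^{a_k}r_{k-1}(t)v_k(1-t)\,dt+\int_0^{\tilde a_k}(r_{k-1}-\tilde r_{k-1})(t)\,v_k(1-t)\,dt.
\end{equation}
Let $\rho_k(t)=(k-1)!\,r_{k-1}(t)/t^{k-1}$, and define $\tilde\rho_k$ likewise. These functions are at most $1$, and they are nonincreasing by \eqref{BM}. Also, $\rho_k(a_k)=\theta/(u_ka_k^{k-1})\to1$. Keeping only the first integral in \eqref{Delta2}, where $v_k(1-t)\geq\pi_k$, we get $\Delta_k\geq c\,p_k(a_k^k-\tilde a_k^k)$. Therefore
\[
\tilde a_k^k\,\delta_k\leq a_k^k-\tilde a_k^k\leq Cp_N/p_k.
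\]
The numbers $a_k^k$ are bounded away from zero. Hence there is a $j_0$, independent of $N$, such that for $k\leq N-j_0$ we have $\tilde a_k^k\geq a_k^k/2$ and
\begin{equation}\label{close}
0\leq\delta_k\leq Cp_N/p_k\leq1/100.
\end{equation}
For these $k$ the number $\tilde u_k$ is tame, and \eqref{derivative} shows that
\begin{equation}\label{flat}
\pi_k\leq v_k(1-t)\leq(1+C\delta_k)\pi_k\qquad(\tilde a_k\leq t\leq a_k).
\end{equation}
By \eqref{loss} and \eqref{Delta2}, $\tilde L_k\leq C\delta_k\Delta_k\leq Cp_N^2/p_k$. Summing in \eqref{Delta1}, we obtain
\begin{equation}\label{Delta3}
\Delta_k=\epsilon(1-T_k)+O(p_N^2/p_k)\qquad(k\leq N-j_0).
\end{equation}

\emph{The last thresholds converge.}
Consider any subsequence of $N$ along which $\tilde u_{N-j}\to w_j\in[x,\infty]$ for every $j\geq0$. Then $w_0=\infty$, and $w_j\to x$ by \eqref{close}. By Lemma~\ref{L:spiral}(b), the sequence $\tilde b_k$ first decreases and then increases, so $w_{j+1}\leq\max(w_j,w_l)$ for $l>j+1$. Letting $l\to\infty$ gives $w_{j+1}\leq w_j$.

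Let there be $n=N-j$ items, arriving at the times $1-\sigma_i/n$, where $\sigma_1<\sigma_2<\cdots$. The selector wins if and only if $\sigma_1<n\tilde b_n$ and $\sigma_{i+1}\geq n\tilde b_{n-i}$ for $1\leq i<n$. For $i\geq j_0$, the $i$th of these conditions fails with probability at most $\binom n{i+1}\tilde b_{n-i}^{\,i+1}\leq C2^{-i}$, by \eqref{tame}. We may therefore pass to the limit, in which the $\sigma_i$ are the points of a Poisson process of rate $1$. Since $(w_j)$ is nonincreasing, the conditions with $i\geq2$ become redundant, and
\[
\theta=P(\sigma_1<w_j,\ \sigma_2\geq w_{j+1})=P(\sigma_2\geq w_{j+1})-P(\sigma_1\geq w_j)=\psi(e^{-w_{j+1}})-e^{-w_j}.
\]
Hence $e^{-w_j}=q_j$, whichever subsequence was chosen.

\emph{Conclusion.}
Fix $j\geq j_0$, put $k=N-j$, and let $N\to\infty$. The number $(k-1)!\,\tilde r_{k-1}(\tilde a_k)$ is the probability that $k-1$ items all arrive before $\tilde a_k$ and are all rejected. By the same passage to the limit, it tends to $P(\sigma_1\geq w_j)=q_j$. So does $\tilde a_k^{k-1}$, and thus $\tilde\rho_k(\tilde a_k)\to1$. The second integral in \eqref{Delta2} is at most $(1-\tilde\rho_k(\tilde a_k))W_k=o(p_k)$. In the first we use \eqref{flat} and $\rho_k(a_k)\to1$, and find that
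\[
\Delta_k/p_k=\bigl(1+O(x^{-j})\bigr)(e^{-x}-q_j)+o(1).
\]
As $p_k/p_N\to x^j$, comparison with \eqref{Delta3} gives
\[
\limsup_{N\to\infty}\left|\frac\epsilon{p_N}-x^j(e^{-x}-q_j)\right|\leq Cx^{-j},
\]
with $C$ independent of $j$. It remains to let $j\to\infty$.
\end{proof}

\subsection{A positivity test}

The computation in \cite{W} uses polynomials of exponential size. These can be avoided. For $0<\tau\leq1$, define $U_1,U_2,\dots$ by
\begin{equation}\label{test}
\frac1{U_n}=\frac1\tau-\sum_{i=1}^{n-1}c_{n,i}\,U_{n-i}^{\,i-1},
\end{equation}
regardless of whether they describe canonical thresholds. We say that $\tau$ \emph{survives $N$ steps} if the right hand side is positive for all $n\leq N$.

\begin{Prop}\label{P:test}
Every $\tau\leq\theta$ survives all steps. For each $\lambda\in(1,x)$ there is a $C$ such that every $\tau$ that survives $N$ steps satisfies $\tau\leq\theta+C\lambda^{-N}$.
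\end{Prop}

\begin{proof}
By induction, lowering $\tau$ preserves survival and lowers every $U_n$. For $\tau=\theta$ we have $U_n=u_n$, and the first statement follows.

Suppose that $\tau=\theta+\epsilon>\theta$ survives $N\geq3$ steps, and put $\delta_n=U_n-u_n\geq0$. Subtracting the two recurrences and using the convexity of powers, we get
\[
\delta_n\geq u_n^2\Bigl(\epsilon+\sum_{i=2}^{n-1}\frac{i-1}{i!}u_{n-i}^{\,i-2}\delta_{n-i}\Bigr)\qquad(n\leq N).
\]
Fix $y\in(\lambda,x)$, and $n_0$ such that $u_n\geq y$ for $n\geq n_0$. Since $\sum_{i\geq2}(i-1)/i!=1$, there is an $I$ with $\sum_{i=2}^I(i-1)(y/\lambda)^i/i!\geq1$. Induction now gives $\delta_n\geq\theta^2\epsilon\lambda^{n-n_0-I}$, the cases $n\leq n_0+I$ being immediate. On the other hand, survival at step $N$ requires $U_{N-2}\leq2/\tau\leq12$. Hence $\epsilon\leq C\lambda^{-N}$.
\end{proof}

\begin{Cor}
The value $\theta$ can be computed to within $2^{-d}$ in time polynomial in $d$.
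\end{Cor}

\begin{proof}
Let $\eta=2^{-d-2}$, and take $N=O(d)$ with $C\lambda^{-N}\leq\eta$. For a dyadic $\tau$ with $O(d)$ bits, run \eqref{test} for $N$ steps. At each step, evaluate the right hand side exactly and round it up to a multiple of $\eta$. This takes polynomial time. By monotonicity, if a nonpositive number appears, then $\tau>\theta$. If none appears, then the level $1/(\tau^{-1}+\eta)$ survives $N$ steps, and so $\tau\leq\theta+2\eta$. Bisection with $O(d)$ such tests completes the proof.
\end{proof}

\section{The last maximal element of a partial order}\label{S:poset}

Suppose that the items are the elements of an unknown finite nonempty partially ordered set, and that the selector sees the order induced on those that have arrived. R.~Freij and J.~W\"astlund \cite{FW} showed that some maximal element can be chosen with probability at least $1/e$. As explained in \cite[Section~5]{W}, the last-arrival game came from the conjecture that even the \emph{last} maximal element to arrive can be chosen with that probability, and antichains refute it. One might hope to save the conjecture by replacing $1/e$ with $\theta$. The identity \eqref{identity} shows that this fails as well.

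\begin{Prop}
There is a $c>0$ such that every strategy, on some finite partially ordered set, picks the last maximal element with probability at most $\theta-c$.
\end{Prop}

\begin{proof}
Draw $n$ from $(p_n)$, and place $n$ incomparable elements above a chain whose length is independent of $n$ and Poisson distributed with mean $\nu$. A strategy for partial orders induces a strategy for the last-arrival game with the same probability of success: simulate the chain, and give up if one of its elements is accepted. For the induced strategy, $g_1(t)$ is the probability that, in a run with the chain alone, nothing is accepted before time $t$ and a new top element arriving at $t$ would be accepted.

In such a run, when $l$ elements have arrived, new top elements appear at rate $\nu/(l+1)$. This rate stays at least $1/2$ except with a probability $\eta$ that tends to $0$ as $\nu\to\infty$. So something is accepted before time $t$ with probability at least $\frac12\int_0^tg_1-\eta$. This probability is at most $1-g_1(t)=h_1(t)$.

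Put $\delta=b_1/3$ and $J=\int_{1-2\delta}^1h_1$, and fix $\nu$ so that $\eta\leq\delta/4$. For $t\geq1-\delta$ we have $\int_0^tg_1\geq\delta-J$. Hence $J\geq\delta\bigl((\delta-J)/2-\eta\bigr)$, which implies $J\geq\delta^2/8$. By \eqref{loss},
\[
L_1\geq c:=\bigl(\pi_1-v_1(2\delta)\bigr)\delta^2/8>0.
\]
By \eqref{identity}, the probability of success on the random partial order is at most $\theta-c$, and the same bound must hold for one of its realizations.
\end{proof}

We do not know the exact value of the game on partial orders.

\end{document}
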